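# A Short Proof that the Stein Risk-Minimization Estimator of a $p\times m$ Normal Mean Matrix Is Minimax for $m\ge 2p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stein risk-minimization estimator of a $p\times m$ normal mean matrix shrinks the singular values by factors obtained from an isotonic regression. For identity covariance and quadratic loss, Kubokawa and Tsukuma (2008) proved it minimax when $m\ge 2p$ and $p$ is two or three, treating each pooling pattern of the regression separately. We give a short proof that handles all patterns at once and works for every $p\ge2$ with $m\ge 2p$. Its main step is one application of the first-order condition for isotonic regression. The equality case of the argument also shows that the estimator is not minimax when $p+2\le m<2p$.

*Key words and phrases:* Isotonic regression, minimaxity, normal mean matrix, singular value shrinkage, Stein conjecture, unbiased risk estimation.

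## 1 Introduction

Let $X$ be a $p\times m$ matrix of independent normal variables with unit variances and mean matrix $\Theta$. We assume throughout that
$$p\ge 2,\qquad c_0=m-p-1\ge 1 .$$
An estimator $\delta$ of $\Theta$ has risk $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. The minimax risk is $mp$, the constant risk of $X$.

Write $X=ULV^t$ for the singular value decomposition, with $L=\mathrm{diag}(l_1,\dots,l_p)$. Put $\lambda_i=l_i^2$ and $\Lambda=(\lambda_1,\dots,\lambda_p)$. Almost surely, $\Lambda$ lies in $\mathcal D=\{\lambda_1>\dots>\lambda_p>0\}$. We consider orthogonally equivariant estimators
$$\delta=X-H,\qquad H=UL\,\mathrm{diag}\big(g_1(\Lambda),\dots,g_p(\Lambda)\big)V^t. \tag{1.1}$$
Let $\widehat\Delta=\|H\|^2-2\,\mathrm{div}\,H$. Whenever Gaussian integration by parts is valid,
$$R(\delta,\Theta)=mp+E[\widehat\Delta]. \tag{1.2}$$
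Stein (1973) computed the divergence. On any open subset of $\mathcal D$ where the $g_i$ are continuously differentiable, his formula reads
$$\widehat\Delta=\sum_{i=1}^p\Big\{\lambda_ig_i^2-2\lambda_i\phi_i^{RM}g_i-4\frac{\partial}{\partial\lambda_i}(\lambda_ig_i)\Big\}, \tag{1.3}$$
where
$$\phi_i^{RM}=\frac{c_0}{\lambda_i}+2F_i,\qquad F_i=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$

Apart from its derivative term, (1.3) is smallest at $g_i=\phi_i^{RM}$. These factors blow up when two singular values approach each other, and they need not increase with $i$. Stein therefore proposed isotonizing them. Let $(\phi_1^{RM*},\dots,\phi_p^{RM*})$ minimize $\sum_i\lambda_i(\phi_i^{RM}-g_i)^2$ over $g_1\le\dots\le g_p$. By the min-max formula (Robertson, Wright and Dykstra, 1988, Chapter 1),
$$\phi_i^{RM*}=\min_{b\ge i}\max_{a\le i}\frac{\sum_{j=a}^b\lambda_j\phi_j^{RM}}{\sum_{j=a}^b\lambda_j}. \tag{1.4}$$
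These values are positive by Lemma 3.1 below, so adding the constraint $g_1\ge0$ changes nothing. The **Stein risk-minimization estimator** $\delta^{RM*}$ is (1.1) with $g_i=\phi_i^{RM*}$.

The closest earlier work is Kubokawa and Tsukuma (2008), who attribute to Stein the conjecture that $\delta^{RM*}$ is minimax. They proved minimaxity for $p=2$, $c_0\ge1$ and for $p=3$, $c_0\ge2$. For general $p$, they bounded $\widehat\Delta$ on the region where no pooling occurs, and this led them to suggest the condition $c_0\ge p-1$. Their proof for $p=3$ separates four pooling patterns and needs a long calculation when exactly two factors are pooled. We know of no other proof, and of no proof of minimaxity for $p\ge4$.

This paper gives a proof that does not enumerate pooling patterns and so applies in every dimension. Section 2 states the results, including the necessity of $c_0\ge p-1$ when $c_0\geq1$. Section 3 proves them, and Section 4 gives a numerical example.

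## 2 Minimaxity of the Stein risk-minimization estimator

From now on, $H$ and $\widehat\Delta$ refer to $\delta^{RM*}$. The central result is the following bound.

**Proposition 2.1** *Let $p\ge2$ and $m\ge p+2$. For almost every $\Lambda\in\mathcal D$,*
$$\widehat\Delta<(2p-m)\sum_{i=1}^p\phi_i^{RM*}.$$

Since the factors $\phi_i^{RM*}$ are positive, this leads to minimaxity.

**Proposition 2.2** *Let $p\ge2$ and $m\ge2p$, that is, $c_0\ge p-1$. Then $R(\delta^{RM*},\Theta)<mp$ for every $\Theta$. In particular, $\delta^{RM*}$ is minimax.*

The cases $p=2$ and $p=3$ give Propositions 2.3 and 2.4 of Kubokawa and Tsukuma (2008), their main results.

The idea of the proof is to delete from $F_i$ the terms whose index is pooled with $i$. What remains is monotone within each pooled block, so it is a feasible direction in the isotonic regression problem. The first-order condition in this direction controls the derivative term of (1.3), whatever the blocks are.

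The other ingredients are not new. The first-order condition itself is standard. Evaluating $\widehat\Delta$ with the blocks held fixed follows Kubokawa and Tsukuma, and the two algebraic identities (3.4) and (3.5) below underlie their Lemma 3.1. All of these are derived here.

The condition on $m$ is sharp in the range we consider.

**Proposition 2.3** *Let $p+2\le m<2p$. There is a matrix $\Theta_0$ such that $R(\delta^{RM*},t\Theta_0)>mp$ for all sufficiently large $t$. In particular, $\delta^{RM*}$ is not minimax.*

Thus, for $p\ge 2$ and $m\ge p+2$, the estimator is minimax if and only if $m\ge2p$. We do not treat $m=p$ or $m=p+1$.

## 3 Proofs

Write $\phi_i=\phi_i^{RM}$, $g_i=\phi_i^{RM*}$ and $\partial_i=\partial/\partial\lambda_i$. Write $i\sim j$ when $g_i=g_j$. The equivalence classes are intervals of indices, which we call *blocks*. A block $B$ has size $n_B$, common value $g_B$ and weight $S_B=\sum_{i\in B}\lambda_i$. Define
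$$G_i=\sum_{j\not\sim i}\frac1{\lambda_i-\lambda_j},\qquad T=\sum_i\lambda_ig_iG_i,\qquad Q=\sum_i\sum_{j\not\sim i}\frac{\lambda_i}{(\lambda_i-\lambda_j)^2}.$$

### 3.1 Preliminary lemmas

**Lemma 3.1** (1) *If $h_i$ is nondecreasing in $i$ within each block, then*
$$\sum_i\lambda_i\phi_ih_i\le\sum_i\lambda_ig_ih_i. \tag{3.1}$$
*Equality holds if $h$ is constant on each block.*

(2) *Every block $B$ satisfies*
$$S_Bg_B=n_B(c_0+n_B-1)+2\sum_{i\in B}\lambda_iG_i. \tag{3.2}$$

(3) $0<g_1\le\dots\le g_p\le(m-2)/\lambda_p$.

**Proof.** For small $\varepsilon>0$, the vector $g+\varepsilon h$ is nondecreasing. Hence the derivative of $\sum_i\lambda_i(\phi_i-g_i-\varepsilon h_i)^2$ at $\varepsilon=0$ is nonnegative, which is (3.1). If $h$ is constant on each block, apply this to $-h$ as well.

Taking $h$ to be the indicator of $B$ gives $S_Bg_B=\sum_{i\in B}(c_0+2\lambda_iF_i)$. Each pair $\{i,j\}\subset B$ contributes $\lambda_i/(\lambda_i-\lambda_j)+\lambda_j/(\lambda_j-\lambda_i)=1$ to $\sum_{i\in B}\lambda_iF_i$. This proves (3.2).

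On the first block $G_i\ge0$, so (3.2) gives $g_1>0$. On the last block $G_i\le0$ and $S_B\ge n_B\lambda_p$, so (3.2) gives $\lambda_pg_p\le c_0+p-1=m-2$. ∎

**Lemma 3.2** *We have*
$$4Q\le 2T<(p-1)\sum_ig_i .$$
*The first inequality is an equality if all blocks are singletons.*

**Proof.** If $j$ lies outside a block $B$, then $\lambda_j$ is either above or below all the $\lambda_i$ with $i\in B$. So $1/(\lambda_i-\lambda_j)$ has constant sign on $B$ and increases with $i\in B$. We may therefore take $h=G$ in (3.1). Since $\sum_iG_i=0$ by antisymmetry, we obtain
$$T\ge\sum_i(c_0+2\lambda_iF_i)G_i=2\sum_i\sum_{j\not\sim i}\sum_{k\ne i}\frac{\lambda_i}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)}. \tag{3.3}$$

In the triple sum, the terms with $k=j$ add up to $Q$. Group the others by the three-element set $\{i,j,k\}$. For such a set, put $\tau_i=\lambda_i/\{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)\}$ and define $\tau_j,\tau_k$ symmetrically. Then
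$$\tau_i+\tau_j+\tau_k=\frac{\lambda_i(\lambda_j-\lambda_k)+\lambda_j(\lambda_k-\lambda_i)+\lambda_k(\lambda_i-\lambda_j)}{(\lambda_i-\lambda_j)(\lambda_i-\lambda_k)(\lambda_j-\lambda_k)}=0. \tag{3.4}$$
The term $\tau_i$ occurs once for each of $j,k$ that lies outside the block of $i$. Consequently:

- a set contained in one block contributes nothing;
- a set meeting three blocks contributes $2(\tau_i+\tau_j+\tau_k)=0$;
- a set with $j\sim k\not\sim i$ contributes $2\tau_i+\tau_j+\tau_k=\tau_i$, which is positive because $\lambda_i-\lambda_j$ and $\lambda_i-\lambda_k$ have the same sign.

Thus $T\ge2Q$. If all blocks are singletons, then $g=\phi$ and no set of the third kind exists, so $T=2Q$.

For the upper bound, pair the terms $(i,j)$ and $(j,i)$ in $T$:
$$2T=2\sum_{i<j,\ i\not\sim j}\frac{\lambda_ig_i-\lambda_jg_j}{\lambda_i-\lambda_j}=\sum_{i<j,\ i\not\sim j}\Big\{g_i+g_j-\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}(g_j-g_i)\Big\}. \tag{3.5}$$
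Each pair $i<j$, whether present in the last sum or not, contributes less than the positive number $g_i+g_j$. These numbers add up to $(p-1)\sum_ig_i$. ∎

### 3.2 Proof of Proposition 2.1

The finitely many averages in (1.4) are rational functions of $\Lambda$ with no poles in $\mathcal D$. Any two agree either identically or only on a relatively closed null set. Away from these null sets their order is locally constant. Hence the blocks are locally constant there, and we may differentiate (3.2).

Apply $\sum_{i\in B}\lambda_i\partial_i$ to both sides of (3.2). Since $\partial_i\{\lambda_i/(\lambda_i-\lambda_j)\}=-\lambda_j/(\lambda_i-\lambda_j)^2$, this gives
$$S_B\Big(g_B+\sum_{i\in B}\lambda_i\partial_ig_B\Big)=-2\sum_{i\in B}\sum_{j\notin B}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$
Divide by $S_B$, add $(n_B-1)g_B$ and sum over the blocks. As $g_B>0$ and $\lambda_i\le S_B$ for $i\in B$,
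$$\sum_i\partial_i(\lambda_ig_i)=\sum_B\Big\{(n_B-1)g_B-2\sum_{i\in B}\sum_{j\notin B}\frac{\lambda_i}{S_B}\,\frac{\lambda_j}{(\lambda_i-\lambda_j)^2}\Big\}\ge-2Q. \tag{3.6}$$
Next, use the equality case of (3.1) with $h=g$, followed by (3.2):
$$\sum_i\lambda_i\phi_ig_i=\sum_i\lambda_ig_i^2=\sum_Bn_B(c_0+n_B-1)g_B+2T\ge c_0\sum_ig_i+2T. \tag{3.7}$$
Substituting (3.6) and (3.7) into (1.3) and applying Lemma 3.2, we get
$$\widehat\Delta\ \le\ -c_0\sum_ig_i-2T+8Q\ \le\ -c_0\sum_ig_i+2T\ <\ (p-1-c_0)\sum_ig_i. \tag{3.8}$$
This is the claim, since $p-1-c_0=2p-m$. ∎

### 3.3 Proof of Proposition 2.2

For $m\ge2p$, Proposition 2.1 and Lemma 3.1(3) give $\widehat\Delta<0$ almost surely. The proposition then follows from (1.2).

It remains to justify (1.2), since repeated singular values call for some care; see Candès, Sing-Long and Trzasko (2013) and Hansen (2017) for this issue with other estimators. The following standard cutoff argument applies for all $m\ge p+2$.

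Let $d=\min(l_1-l_2,\dots,l_{p-1}-l_p,l_p)$, a Lipschitz function of $X$. On $\{d>0\}$, the eigenvalues $\lambda_i$ and eigenprojections $P_i$ of $XX^t$ are smooth. By (1.4), $H=\sum_ig_iP_iX$ is therefore locally Lipschitz there. The equalities in (3.6) and (3.7), together with Lemmas 3.1(3) and 3.2, bound $\|H\|^2$ and $|\widehat\Delta|$ almost everywhere by a constant times $1/\lambda_p$.

For fixed $\Theta$, the density of $X$ is at most a constant times $e^{-\|X\|^2/4}$. By the Wishart eigenvalue density (Muirhead, 1982, Section 3.2), the density of $(l_1,\dots,l_p)$ is then at most a constant times
$$\prod_i e^{-l_i^2/4}\,l_i^{m-p}\prod_{i<j}(l_i^2-l_j^2).$$
Hence $E[1/\lambda_p]<\infty$ and $P(d\le2\varepsilon)=O(\varepsilon^2)$. In particular, $\|H\|^2$, $\widehat\Delta$ and $\mathrm{div}\,H$ are integrable.

Put $\chi_\varepsilon=\max\{0,\min(1,\ d/\varepsilon-1,\ 1/\varepsilon-\|X\|)\}$. Then $\chi_\varepsilon H$ is Lipschitz with compact support, so integration by parts gives
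$$E[\chi_\varepsilon\langle X-\Theta,H\rangle]=E[\chi_\varepsilon\,\mathrm{div}\,H]+E\langle\nabla\chi_\varepsilon,H\rangle .$$
The norm of $\nabla\chi_\varepsilon$ is $O(1/\varepsilon)$ on $\{d\le2\varepsilon\}$ and at most $1$ elsewhere, so $E\|\nabla\chi_\varepsilon\|^2=O(1)$. The gradient also vanishes almost everywhere on $\{\chi_\varepsilon=1\}$. By the Cauchy–Schwarz inequality, the last term is $O\big(E[\|H\|^2\mathbf 1_{\{\chi_\varepsilon<1\}}]^{1/2}\big)$, which tends to zero with $\varepsilon$.

Dominated convergence now gives $E\langle X-\Theta,H\rangle=E[\mathrm{div}\,H]$. Expanding $\|X-\Theta-H\|^2$ yields (1.2). ∎

### 3.4 Proof of Proposition 2.3

We first find a point where $\widehat\Delta>0$, using Stieltjes' extremal problem for the zeros of Laguerre polynomials (Szegő, 1975, Section 6.7). The function
$$\prod_i\lambda_i^{c_0}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2$$
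is positive on $\mathcal D$ and vanishes on the boundary and at infinity. So it has a maximum at some $\mu\in\mathcal D$. Its logarithmic derivative in $\lambda_i$ is $\phi_i-1$, whence $\phi_i(\mu)=1$ for all $i$.

For $0<s<\mu_p$, let $\Lambda_s=(\mu_1-s,\dots,\mu_p-s)$. Translation does not change $F_i$, so
$$\phi_i(\Lambda_s)=1+\frac{c_0s}{\mu_i(\mu_i-s)},$$
which is strictly increasing in $i$. Near $\Lambda_s$, therefore, $g=\phi$, all blocks are singletons and $\widehat\Delta$ is continuous.

For singleton blocks, (3.6) and (3.7) are equalities and $T=2Q$. Thus
$$\widehat\Delta=-c_0\sum_ig_i+2T=-c_0\sum_ig_i+4Q. \tag{3.9}$$
As $s\to0$, each $g_i(\Lambda_s)$ tends to $1$, and (3.5) gives $2T\to p(p-1)$. Hence $\widehat\Delta(\Lambda_s)\to p(2p-m)>0$. Fix $s$ with $\widehat\Delta(\Lambda_s)>0$, and let $\Theta_0$ have squared singular values $\Lambda_s$.

Now regard $\widehat\Delta$ as a function of $X$. By (1.3) and (1.4), it is homogeneous of degree $-2$. If $Z$ is a standard normal matrix, (1.2) therefore gives
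$$t^2\{R(\delta^{RM*},t\Theta_0)-mp\}=E[\widehat\Delta(\Theta_0+Z/t)].$$
Choose a closed ball of radius $r>0$ about $\Theta_0$ on which $\widehat\Delta$ is continuous. Its contribution to the expectation tends to $\widehat\Delta(\Theta_0)$ as $t\to\infty$.

Outside the ball and for $t\ge1$, the density of $\Theta_0+Z/t$ is at most $t^{mp}e^{-(t^2-1)r^2/2}$ times that of $\Theta_0+Z$. Since $E|\widehat\Delta(\Theta_0+Z)|<\infty$ by Section 3.3, the remaining contribution tends to zero. We conclude that
$$\lim_{t\to\infty}t^2\{R(\delta^{RM*},t\Theta_0)-mp\}=\widehat\Delta(\Theta_0)>0. \tag{3.10}$$
This proves the proposition. ∎

## 4 A numerical example

The smallest case of Proposition 2.3 is $(p,m)=(3,5)$, where $c_0=1$. At $\Lambda=(20,7,1)$ we have $(\phi_1,\phi_2,\phi_3)\approx(0.309,\,0.322,\,0.561)$, so no pooling occurs nearby. By (3.9) and $\sum_iF_i=0$,
$$\widehat\Delta=-\Big(\frac1{20}+\frac17+1\Big)+4\Big(\frac{27}{13^2}+\frac{21}{19^2}+\frac8{6^2}\Big)=0.5677\ldots$$
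If $\Theta\Theta^t$ has eigenvalues $t^2(20,7,1)$, the argument for (3.10) shows that the risk is $15+(0.5677\ldots)\,t^{-2}+o(t^{-2})$ as $t\to\infty$. The minimax risk is $15$.

Kubokawa and Tsukuma (2008) simulated the cases $(p,m)=(5,8)$ and $(10,15)$, found risks below $mp$, and on that basis expected minimaxity for $p\ge4$. Proposition 2.2 confirms this when $m\ge2p$. Those two pairs, however, fall under Proposition 2.3, so the estimator is not minimax for them. This does not conflict with the simulations, since the excess risk found here occurs far out along particular rays and is of order $t^{-2}$.
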